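# A Square-Root Barrier for Separable Orthonormal Dictionaries on Light Fields of Obliquely Slanted Surfaces

Claude

*Autonomous unpublished manuscript*

Multidimensional dictionary ensembles compress a light field patch by selecting one of several separable orthonormal bases. We determine, up to constant factors, the best sparsity that this design can reach in a basic scene model. The patch has $q\times q\times q\times q$ samples and shows a Lambertian surface with a stationary Gaussian texture that has a spectral density. The disparity is of order one and changes at a rate of order $s$ along both image axes, where $q^{-2}\ll s\lesssim q^{-1}$. We prove that retaining any fixed fraction of the energy requires order $sq^4$ coefficients, even if the dictionary is optimized after the patch is seen. The ordinary 4D discrete cosine transform attains this order, while a nonseparable basis needs only $O(q^2)$ coefficients. For $s\asymp1/q$, separability therefore reduces the compression ratio from at least order $q^2$ to order $q$. For planes with such slopes, order $q^3$ coefficients remain necessary in fixed orthonormal bases of spatial-times-angular atoms. If orthogonality is dropped, fast matrix multiplication gives $O(q^{2.372})$ such atoms that suffice.

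CCS Concepts: • **Computing methodologies → Image compression**;

Additional Key Words and Phrases: light field compression, dictionary ensembles, lower bounds, random tensors

## 1 INTRODUCTION

A light field records each surface point many times. A patch with $q\times q$ pixels in each of $q\times q$ views contains $q^4$ samples, but if it shows one diffuse surface, these samples come from about $q^2$ texture values. A good dictionary should remove this redundancy while remaining small and cheap to evaluate.

Miandji et al. [2019], building on Gurumoorthy et al. [2010], address this problem with an Aggregate Multidimensional Dictionary Ensemble (AMDE). Each member of the ensemble consists of one orthogonal matrix per mode, and the encoder picks the member that best sparsifies the patch. Their experiments show gains over the Discrete Cosine Transform (DCT), and further gains as the ensemble grows.

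In this paper we ask where those gains must end. We give the encoder the ensemble of *all* separable orthonormal dictionaries and charge nothing for its choice. This covers every training algorithm and pre-clustering, as well as a higher order singular value decomposition (HOSVD) of the patch itself. On an obliquely slanted textured surface, this encoder saves only a constant factor in the number of coefficients over the DCT.

The Fourier spectrum of light fields has been studied in terms of depth range [Chai et al. 2000] and surface slant [Do et al. 2012; Gilliam et al. 2010]. Lambertian spectra concentrate near a three-dimensional set, a fact known as the dimensionality gap [Levin and Durand 2010; Ng 2005]. Our upper bound for the DCT is a finite-patch version of that observation. Spectral analysis, however, does not limit what a learned basis can do. Rizkallah et al. [2020] observe that separable graph transforms lose efficiency when a region changes shape between views. The lower bounds of Shakeri et al. [2018] concern the amount of data needed to learn a Kronecker dictionary. Wong and Klute [2026] use partial traces to bound the loss of a fixed product subspace, and our Theorem 3(b) rests on the same principle. We know of no earlier lower bound on the sparsity of these light fields that holds for all separable orthonormal dictionaries at once.

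We prove the following in the model of Section 2, at any fixed accuracy:

- For oblique slant, the optimal separable sparsity is $\Theta(sq^4)$ for every ensemble size, and the DCT attains it (Theorem 1).
- For Gaussian tensors with a well-spread covariance and small partial traces, adapting a separable dictionary to the sample cannot move appreciably more energy into large coefficients (Theorem 2).
- For ensembles of at most $\exp(cq^2)$ orthonormal bases, the lower bound persists when only one angular mode is separated. For planes, it also persists when only space and angle are separated (Theorem 3).
- For planes with $s\asymp1/q$, nonorthogonal spatial-times-angular atoms beat the bound by a power of $q$ (Theorem 4).

### Notations

Vectors and matrices are bold, and tensors are identified with their vectorizations. We put $m=q^4$. The matrix $\mathbf U_{.,I}$ consists of the columns of $\mathbf U$ indexed by $I$. Unmarked norms are Euclidean, $L^2$ or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. For a random vector or scalar we write
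$$[\![\mathbf g]\!]=\left(\mathbb E\|\mathbf g\|^2/m\right)^{1/2}.$$
The partial trace $\operatorname{tr}_j\boldsymbol\Sigma$ of an $m\times m$ matrix is the sum of its $q$ diagonal blocks along mode $j$.

## 2 SLANTED DATA POINTS

Fix $\Lambda\ge2$ and let $\Omega=[0,(1+\Lambda)q]^2$. A surface is described by its disparity $d(X,Y)$ in a reference view, measured in pixels per view.

**Definition 1.** *A function $d\in C^2(\Omega)$ is* slanted with slope $s$, *where $0<s\le1/(4\Lambda q)$, if throughout $\Omega$*
$$1/\Lambda\le d\le\Lambda,\qquad |d_X|\le\Lambda s,\qquad s\le|d_Y|\le\Lambda s. \tag{1}$$
*It is* oblique *if also $|d_X|\ge s$. It is* planar *if $d$ is affine.*

For example, $d=1+s(X+Y)$ is an oblique plane with $\Lambda=2$. No bound on curvature is imposed.

The ray $z=(x,y,u,v)\in[0,q]^4$ passes through pixel $(x,y)$ of view $(u,v)$. It meets the surface at the point $P(z)\in\Omega$ that solves
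$$P=(x,y)+(u,v)\,d(P). \tag{2}$$
The right side is a contraction of $\Omega$ with constant at most $1/2$. The solution is therefore unique, so the surface does not occlude itself.

**Definition 2.** *A* texture *is a centered stationary Gaussian field $f$ on $\mathbb R^2$ with unit variance and covariance $k(p)=\int e^{i\xi\cdot p}S(\xi)\,d\xi$, where $S\in L^1$. The* data point *$\mathbf l\in\mathbb R^m$ has entries*
$$\mathbf l_z=f(P(z)),\qquad z\in\{0,\dots,q-1\}^4.$$

Blurred white noise and fields with exponential covariance are examples. Note that $\mathbb E\|\mathbf l\|^2=m$.

## 3 SEPARABLE DICTIONARIES

An orthonormal dictionary is *separable* if $\mathbf U=\mathbf U^{(4)}\otimes\cdots\otimes\mathbf U^{(1)}$ with orthogonal $q\times q$ factors. Let $\mathcal U$ be the set of all such dictionaries. Every AMDE for these data points is a subset of $\mathcal U$.

### 3.1 Sparsity Analysis

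The energy retained by the best $\tau$ coefficients is
$$Q_\tau(\mathbf U)=\max_{|I|\le\tau}\|\mathbf U_{.,I}^T\mathbf l\|^2.$$
An object is called *fixed* if it may depend on the surface and on $S$, but not on the realization of $f$.

**Theorem 1.** *Given $\Lambda$, a texture and $\epsilon\in(0,1)$, there are $c,C>0$ such that the following hold for every slanted surface with $sq^2\ge C$.*

*(a) If the surface is oblique and $\tau\le csm$, then*
$$\mathbb E\sup_{\mathbf U\in\mathcal U}Q_\tau(\mathbf U)\le\epsilon m. \tag{3}$$

*(b) A fixed set of at most $Csm$ coefficients of the 4D DCT-II retains expected energy at least $(1-\epsilon)m$.*

*(c) A fixed set of at most $Cq^2$ orthonormal vectors retains expected energy at least $(1-\epsilon)m$.*

All proofs are given in the supplement after the references. Parts (a) and (b) locate the entire transition within a constant factor. Below $csm$ coefficients the best separable dictionary loses almost all the energy, and above $Csm$ the DCT keeps almost all of it.

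### 3.2 Adaptation to the Data Point

The main difficulty in (3) is that the supremum is inside the expectation. The family $\mathcal U$ has about $2q^2$ parameters, and the data point has only $O(q^2)$ effective degrees of freedom. A direct union bound over a net of $\mathcal U$ therefore gives nothing. Adaptation can also be powerful in general: it reduces every $q\times q$ matrix to $q$ coefficients.

The next theorem gives a condition under which adaptation is ineffective. For a vector of any length, let
$$\psi_t(\mathbf g)=\Big(\sum_i(|\mathbf g_i|-t)_+^2\Big)^{1/2}.$$
This is the distance to a cube, so it is 1-Lipschitz. Moreover,
$$Q_\tau(\mathbf U)^{1/2}\le t\sqrt\tau+\psi_t(\mathbf U^T\mathbf l). \tag{4}$$

**Theorem 2.** *For every $A\ge1$ and $\delta\in(0,1)$ there are $\gamma>0$ and $q_0$ with the following property. Let $q\ge q_0$, and let $\mathbf g\in\mathbb R^m$ be a centered Gaussian vector whose covariance satisfies*
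$$\operatorname{tr}\boldsymbol\Sigma=m,\qquad\|\boldsymbol\Sigma\|_F^2\le Aq^6,\qquad\|\operatorname{tr}_j\boldsymbol\Sigma\|_F^2\le\gamma q^6\quad(j=1,\dots,4). \tag{5}$$
*Then for every $t\ge0$,*
$$\Big[\!\!\Big[\sup_{\mathbf U\in\mathcal U}\psi_t(\mathbf U^T\mathbf g)\Big]\!\!\Big]\le\sup_{\mathbf U\in\mathcal U}[\![\psi_t(\mathbf U^T\mathbf g)]\!]+\delta.$$

The proof tests a dictionary on a small random fraction of the columns of each factor. These columns have few parameters. The partial trace condition ensures that their coefficients still have order $q^2$ effective degrees of freedom, which is enough for a union bound. Oblique slant supplies this condition because the disparity changes along each of the four modes.

## 4 PARTIALLY SEPARABLE DICTIONARIES

One might hope to avoid Theorem 1 by merging modes. We consider two ways to do so.

**Definition 3.** *A unit vector is a* split atom of type I *if it has the form $w(x,y,u)\,e(v)$. It is a* split atom of type II *if it has the form $w(x,y)\,a(u,v)$.*

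**Theorem 3.** *Given $\Lambda$, a texture and $\epsilon\in(0,1)$, there are $c,C>0$ such that the following hold for every slanted surface with $sq^2\ge C$ and every $\tau\le csm$.*

*(a) Let $\mathbf U_1,\dots,\mathbf U_K$ be fixed orthonormal bases, with $K\le\exp(cq^2)$. Suppose that all their atoms are of type I, or that the surface is planar and each atom is of type I or II. Then $\mathbb E\max_kQ_\tau(\mathbf U_k)\le\epsilon m$.*

*(b) The projection of $\mathbf l$ onto the span of any $\tau$ fixed atoms of type I, orthogonal or not, has expected energy at most $\epsilon m$.*

Part (b) is false for type II. Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$.

**Theorem 4.** *Given $\Lambda$, a texture, $\epsilon\in(0,1)$, $c_0>0$ and $\omega'>\omega$, there is $C$ with the following property. For every planar slanted surface with $sq\ge c_0$, there are at most $Cq^{\omega'}$ fixed real atoms of type II whose span retains expected energy at least $(1-\epsilon)m$.*

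It is known that $\omega<2.372$ [Alman et al. 2025], and a recent preprint gives $\omega\le9/4$ [OpenAI 2026]. Any bound below 3 separates Theorem 4 from Theorem 3(a).

Matrix products appear because the changes of view of a slanted plane belong to a noncommutative group of affine maps. The link between such groups and matrix multiplication is familiar from Cohn and Umans [2003].

## 5 PARAMETER ANALYSIS

Take $m/\tau$ as the compression ratio. Under the hypotheses of Theorem 1(a), the best separable ratio is $\Theta(1/s)$. Within the stated range, neither a larger ensemble nor a larger patch changes its order.

If a fixed scene is sampled more finely by the same factor in all four modes, then $d$ is unchanged and $s$ is proportional to $1/q$. Table 1 summarizes this regime.

*Table 1. Coefficients needed at fixed accuracy for an oblique plane with $s\asymp1/q$.*

| Representation | Coefficients |
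|---|---|
| 4D DCT | $\Theta(q^3)$ |
| Best separable orthonormal dictionary for each patch | $\Theta(q^3)$ |
| Best ensemble of at most $\exp(cq^2)$ orthonormal bases of split atoms | $\Theta(q^3)$ |
| Best fixed span of type I atoms | $\Theta(q^3)$ |
| Best fixed span of type II atoms | $O(q^{2.372})$ |
| Best nonseparable orthonormal dictionary | $O(q^2)$ |

**Remark 1 (color and video).** Suppose that a data point has additional color and time modes, and that each channel of each frame satisfies the hypotheses of Theorem 1(a). The slices may depend on each other arbitrarily. A $\tau$-term separable approximation restricts to a $\tau$-term separable approximation of every slice. Hence $\tau\le csm$ still retains at most a fraction $\epsilon$ of the expected energy.

**Remark 2 (point sampling).** The recovery guarantee of Miandji et al. [2019, Eq. (21)] assumes $\tau\le(1+1/\mu)/2$, where $\mu$ is the coherence of the sampled dictionary. With $n$ samples, the bound of Welch [1974] gives $\mu^2\ge(m-n)/m^2$. For $\tau>csm$, the assumption therefore forces $m-n\le(cs)^{-2}$. When $s\asymp1/q$, it permits omitting only $O(q^2)$ of the $q^4$ samples.

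Our constants are not optimized. The theorems make no numerical prediction for the patches of side at most 10 used by Miandji et al., and they are consistent with the gains reported there. They also count coefficients rather than bits. This matters in Theorem 4, where no conditioning of the atoms is guaranteed.

## 6 CONCLUSIONS AND FUTURE WORK

For obliquely slanted Gaussian textures at fixed accuracy, learning separable orthonormal dictionaries can improve on the sparsity of the DCT by only a constant factor. An improvement in order requires a different class of dictionaries. Theorems 1(c) and 4 give two examples.

We have not proved the bound for unlimited ensembles when the slant is aligned with an image axis. In that case Theorem 3 covers ensembles of size up to $\exp(cq^2)$. The sharp dependence on $\epsilon$, and an analogue of Theorem 4 for curved surfaces, also remain open.

## A SUPPLEMENT: PROOFS

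### A.1 Preliminaries

Constants may depend on $\Lambda$, the texture and the accuracy parameters, but never on $q$, $s$ or $d$. Since $sq\le1$, a large value of $sq^2$ forces $q$ to be large.

*Reduction to short-range textures.* In distribution, $f$ is the convolution of white noise with the real function of unit $L^2$ norm whose Fourier transform is $2\pi\sqrt S$. Replace this function by a compactly supported one of unit norm at distance at most $\delta$. This changes $\mathbf l$ by at most $\delta$ in $[\![\cdot]\!]$, for every surface and every $q$.

The square root of each retained or discarded energy in Theorems 1, 3 and 4 is 1-Lipschitz in $\mathbf l$. After decreasing $\epsilon$, we may therefore assume that **$S$ is bounded and $k$ vanishes outside a disc of radius $R\ge1$**. The function $k$ is continuous and $|k|\le1$. Since $S$ is bounded and integrable, its mass on a strip tends to zero with the width of the strip, uniformly in the direction.

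*Plane waves.* Let $\mathbf e_\xi$ have entries $e^{i\xi\cdot P(z)}$. For a fixed orthogonal projection $\boldsymbol\Pi$,
$$\mathbb E\|(\mathbf I-\boldsymbol\Pi)\mathbf l\|^2=\int S(\xi)\,\|(\mathbf I-\boldsymbol\Pi)\mathbf e_\xi\|^2\,d\xi. \tag{6}$$

*Gaussian concentration.* Let $F$ be a 1-Lipschitz function of a Gaussian vector whose covariance has norm at most $\lambda$. Then $\operatorname{Var}F\le\lambda$ and $\Pr(|F-\mathbb EF|>r)\le2e^{-r^2/(2\lambda)}$ [Boucheron et al. 2013]. For $N$ nonnegative variables of this kind, with any dependence, a union bound gives
$$\mathbb E\max_{i\le N}\big|F_i-(\mathbb EF_i^2)^{1/2}\big|^2\le C_0\lambda\log(2N), \tag{7}$$
where $C_0$ is an absolute constant.

### A.2 Geometry and Covariance

Put $D(z)=d(P(z))$ and $J=1-ud_X(P)-vd_Y(P)\in[1/2,3/2]$. Differentiating (2) gives
$$(D_x,D_y,D_u,D_v)=\frac{(d_X,\ d_Y,\ Dd_X,\ Dd_Y)}{J},\qquad P_u=DP_x,\qquad P_v=DP_y. \tag{8}$$
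Thus $|\nabla D|\le Cs$ and $|\nabla P|\le C$. For an oblique surface, each partial derivative of $D$ has constant sign and magnitude at least $cs$.

Call two samples $z,z'$ *close* if $|P(z)-P(z')|\le R$. In that case $q|D(z)-D(z')|\le R$ by (1), so (2) implies
$$|x-x'+(u-u')D(z)|\le2R,\qquad|y-y'+(v-v')D(z)|\le2R. \tag{9}$$
The covariance $\boldsymbol\Sigma$ of $\mathbf l$ has entries bounded by 1 and is supported on close pairs.

**Lemma 1.** *We have $\|\boldsymbol\Sigma\|\le Cq^2$ and $\|\boldsymbol\Sigma\|_F^2\le Cq^6$. If the surface is oblique and $sq^2\ge2$, then for each mode $j$,*
$$\|\operatorname{tr}_j\boldsymbol\Sigma\|_F^2\le Cq^6\,\frac{\log(sq^2)}{sq^2}.$$

*Proof.* Given $z,u',v'$, (9) leaves $O(1)$ choices of $(x',y')$. Each row of $\boldsymbol\Sigma$ therefore has $O(q^2)$ nonzero entries, which proves the first two claims.

By symmetry, assume that mode $j$ is $y$ or $v$. Write a sample as $(a,n)$, where $n$ is its coordinate in that mode. Then $\|\operatorname{tr}_j\boldsymbol\Sigma\|_F^2$ is at most the number of tuples $(a,a',n_1,n_2)$ for which $(a,n_i)$ and $(a',n_i)$ are close for both $i=1,2$.

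Fix $a$, $n_1$ and $u'$. The first inequality in (9) leaves $O(1)$ choices of $x'$. The second gives $|y-y'|\le2R$ if the mode is $v$, and $|v-v'|\le2R\Lambda$ if the mode is $y$. So there are $O(1)$ choices of $a'$.

Put $r=|u-u'|$. Comparing the first inequality in (9) at $n_1$ and at $n_2$ gives
$$csr\,|n_1-n_2|\le r\,|D(a,n_1)-D(a,n_2)|\le4R.$$
Since $sr\le1$, there are at most $\min\{q,C/(sr)\}$ choices of $n_2$. The total count is at most
$$Cq^4\Big(q+\sum_{r=1}^{q}\min\Big\{q,\frac1{sr}\Big\}\Big)\le\frac{Cq^4}{s}\log(sq^2),$$
as is seen by splitting the sum at $r=1/(sq)$. ∎

### A.3 Variance of Split Atoms

Let $\mathbf 1_n$ denote the $n$th coordinate vector in mode $v$.

**Lemma 2.** *For each $\delta>0$ there is $C$ such that, for every slanted surface with $q\ge C$, there is a centered Gaussian vector $\mathbf g$ with $[\![\mathbf l-\mathbf g]\!]\le\delta$ and $[\![\mathbf g]\!]\le1$ that satisfies*
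$$\sum_{n=0}^{q-1}\operatorname{Var}\langle\mathbf g,w\otimes\mathbf 1_n\rangle\le C/s\qquad\text{for all unit }w(x,y,u). \tag{10}$$
*The coefficient of $\mathbf g$ on any atom of type I has variance at most $C/s$. For a planar surface, the same holds for type II.*

*Proof.* **Construction.** For a planar surface, let $\eta$ be the component of $\xi$ along the level lines of $d$. Obtain $f^\circ$ from $f$ by deleting the frequencies with $|\eta|<\kappa$. For other surfaces, put $f^\circ=f$. Define
$$\bar{\mathbf l}_z=h^{-4}\int_{z+[0,h]^4}f^\circ(P(z'))\,dz'.$$
Since $P$ is Lipschitz and $k$ is continuous, small constants $\kappa,h\in(0,1)$ give $[\![\mathbf l-\bar{\mathbf l}]\!]\le\delta/2$. Also $[\![\bar{\mathbf l}]\!]\le1$.

Partition the $x$ indices into intervals with lengths between $\ell$ and $2\ell$. Let $\mathbf A$ be the orthogonal projection that averages over these intervals. By (9),
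$$[\![\mathbf A\mathbf l]\!]^2=\operatorname{tr}(\mathbf A\boldsymbol\Sigma)/m\le(4R+1)/\ell.$$
Choose the constant $\ell$ so that this is at most $\delta^2/4$, and put $\mathbf g=(\mathbf I-\mathbf A)\bar{\mathbf l}$. Then $[\![\mathbf g]\!]\le1$. The identity $\mathbf l-\mathbf g=\mathbf A\mathbf l+(\mathbf I-\mathbf A)(\mathbf l-\bar{\mathbf l})$ gives $[\![\mathbf l-\mathbf g]\!]\le\delta$.

**Type I.** Let $W$ be the step function equal to $h^{-3}((\mathbf I-\mathbf A)w)(x,y,u)$ on each cube $(x,y,u)+[0,h]^3$, and zero elsewhere. Then $\|W\|\le C$, and $W$ has zero integral in $x$ over each interval of the partition.

For fixed $(u,v)$, change variables from $(x,y)$ to $P=(X,Y)$. The Jacobian is $J$, so
$$\langle\mathbf g,w\otimes\mathbf 1_n\rangle=\int_\Omega f^\circ(P)\,G_n(P)\,dP,\qquad G_n(P)=\frac1h\int_n^{n+h}H(P,v)\,dv,$$
where
$$H(P,v)=\int W(X-ud,\,Y-vd,\,u)\,(1-ud_X-vd_Y)\,du.$$
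Here $d$ and its derivatives are evaluated at $P$. Boundedness of $S$ and Cauchy–Schwarz bound the left side of (10) by
$$C\sum_n\|G_n\|^2\le C\int_\Omega\int_0^q|H(P,v)|^2\,dv\,dP. \tag{11}$$

Introduce the Radon transform $\mathcal RW(X,D,y)=\int W(X-uD,y,u)\,du$, and put $W'=(u/q)W$. Then
$$H=(1-vd_Y)\,\mathcal RW-qd_X\,\mathcal RW',$$
with both transforms evaluated at $(X,d(P),Y-vd(P))$. Both coefficients are bounded.

First substitute $y=Y-vd(P)$ for $v$. Then, for fixed $X$, substitute $D=d(X,Y)$ for $Y$. The second substitution is injective because $|d_Y|\ge s$. This gives
$$\int_\Omega\int_0^q|\mathcal RW(X,d(P),Y-vd(P))|^2\,dv\,dP\le\frac\Lambda s\|\mathcal RW\|^2. \tag{12}$$

We now use the classical smoothing of the Radon transform [Natterer 1986]. Let $\widehat W$ be the Fourier transform of $W$ in $(x,u)$, and let $W_1=\int_{-\infty}^xW$. The zero integrals imply $\|W_1\|\le2\ell\|W\|$. The Fourier transform of $\mathcal RW$ in $X$ is $\widehat W(\theta,y,\theta D)$. Hence
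$$\|\mathcal RW\|^2=\frac1{2\pi}\iiint\frac{|\widehat W(\theta,y,\nu)|^2}{|\theta|}\,d\theta\,d\nu\,dy\le2\pi\|W\|\,\|W_1\|\le C.$$
The same argument applies to $W'$. Together with (11) and (12), this proves (10). Cauchy–Schwarz in $v$ then gives the claim for type I.

**Type II.** Let $d$ be affine, and put $p=(x,y)$ and $\sigma=|\nabla d|\ge s$. Now $J$ depends only on $(u,v)$, and (2) has the solution
$$D=d(p)/J,\qquad P=p+d(p)\,b,\qquad b=(u,v)/J. \tag{13}$$
The map $(u,v)\mapsto b$ is injective and has Jacobian $J^{-3}$. Passing to step functions as before, the coefficient on a type II atom equals
$$\iint f^\circ(p+d(p)b)\,W(p)B(b)\,dp\,db,\qquad\|W\|,\|B\|\le C,$$
with $W$ supported in $[0,q]^2$. Its variance is at most $C\int_{|\eta|\ge\kappa}|F(\xi)|^2d\xi$, where
$$F(\xi)=\int W(p)\,\widehat B(d(p)\xi)\,e^{-i\xi\cdot p}\,dp.$$

Rotate the coordinates so that $d=d_0+\sigma p_1$ and $\xi=(\theta,\eta)$. Let $\widetilde W$ be the Fourier transform of $W$ in $p_2$. By Cauchy–Schwarz,
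$$|F(\theta,\eta)|^2\le\int|\widetilde W(p_1,\eta)|^2dp_1\cdot\int_{d\ge1/\Lambda}|\widehat B(\theta d,\eta d)|^2dp_1.$$
The map $(\theta,p_1)\mapsto(\theta d,\eta d)$ is injective on this region, with Jacobian of magnitude $\sigma|\eta|d$. The integral of the second factor over $\theta$ is therefore at most $\Lambda\|\widehat B\|^2/(\sigma|\eta|)$. Integrating over $|\eta|\ge\kappa$ bounds the variance by $C/s$. ∎

### A.4 Proof of Theorem 2

Put $\zeta=(\delta/7)^2$ and $\beta=\sup_{\mathbf U}[\![\psi_t(\mathbf U^T\mathbf g)]\!]$. A small constant $\rho_0=\rho_0(A,\zeta)$ will be chosen below. For $q\ge1/\rho_0$, let $n=\lceil\rho_0q\rceil$ and $\rho=n/q\in[\rho_0,2\rho_0]$. Set
$$M=\rho^2q^2,\qquad r=\zeta\rho^4/2,\qquad\lambda=6A\rho^4q^2/\zeta^2,\qquad\gamma=A\rho_0^8/4.$$

**Step 1: random columns.** Let $I=I_1\times\dots\times I_4$, where the $I_j$ are independent uniform $n$-element subsets of the $q$ indices. Write $\mathbb E_I$ for the average over $I$ alone. For $\mathbf U\in\mathcal U$, put $\mathbf V=\mathbf U_{.,I}$. For every realization of $\mathbf g$,
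$$\mathbb E_I\|\mathbf V^T\mathbf g\|^2=\rho^4\|\mathbf g\|^2,\qquad\mathbb E_I\psi_t(\mathbf V^T\mathbf g)^2=\rho^4\psi_t(\mathbf U^T\mathbf g)^2. \tag{14}$$

Two indices that differ in every mode both belong to $I$ with probability at most $\rho^8$. The entries of $\mathbf U^T\boldsymbol\Sigma\mathbf U$ whose indices agree in mode $j$ form positive semidefinite blocks $\mathbf B_1,\dots,\mathbf B_q$. Their sum is orthogonally conjugate to $\operatorname{tr}_j\boldsymbol\Sigma$, so
$$\sum_i\|\mathbf B_i\|_F^2\le\Big\|\sum_i\mathbf B_i\Big\|_F^2\le\gamma q^6.$$
Consequently,
$$\mathbb E_I\|\mathbf V^T\boldsymbol\Sigma\mathbf V\|_F^2\le(A\rho^8+4\gamma)q^6\le2A\rho^8q^6. \tag{15}$$

**Step 2: a net.** By the volume bound, the set of $q\times n$ matrices with orthonormal columns contains an $r/4$-net in operator norm with at most $(9/r)^{qn}$ elements. Fourfold Kronecker products give a set $\mathcal N$ with
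$$\log|\mathcal N|\le4\rho q^2\log(9/r).$$
For each $(\mathbf U,I)$, choose $\mathbf W\in\mathcal N$ with $\|\mathbf V-\mathbf W\|\le r$. Then $\|\mathbf W^T\boldsymbol\Sigma\mathbf W-\mathbf V^T\boldsymbol\Sigma\mathbf V\|_F\le2r\|\boldsymbol\Sigma\|_F$, so (15) gives
$$\mathbb E_I\|\mathbf W^T\boldsymbol\Sigma\mathbf W\|_F^2\le6A\rho^8q^6.$$

For each $\mathbf W\in\mathcal N$, split $\mathbf W^T\mathbf g=\mathbf z_{\mathbf W}+\mathbf h_{\mathbf W}$ orthogonally. Here $\mathbf z_{\mathbf W}$ is the projection onto the eigenspaces of $\mathbf W^T\boldsymbol\Sigma\mathbf W$ with eigenvalue at most $\lambda$. The other eigenvalues sum to at most $\|\mathbf W^T\boldsymbol\Sigma\mathbf W\|_F^2/\lambda$. For each fixed $\mathbf U$, it follows that $\mathbb E_I\mathbb E\|\mathbf h_{\mathbf W}\|^2\le\zeta^2M^2$. Since $r\sqrt m\le\zeta M$, we obtain
$$\big(\mathbb E_I\mathbb E\|\mathbf z_{\mathbf W}-\mathbf V^T\mathbf g\|^2\big)^{1/2}\le2\zeta M.$$

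Define the deterministic numbers $a_{\mathbf W}=(\mathbb E\|\mathbf z_{\mathbf W}\|^2)^{1/2}$ and $b_{\mathbf W}=(\mathbb E\psi_t(\mathbf z_{\mathbf W})^2)^{1/2}$. By (14), every $\mathbf U\in\mathcal U$ satisfies
$$(\mathbb E_Ia_{\mathbf W}^2)^{1/2}\ge(1-2\zeta)M,\qquad(\mathbb E_Ib_{\mathbf W}^2)^{1/2}\le(\beta+2\zeta)M. \tag{16}$$

**Step 3: concentration.** Let
$$\Xi=\max_{\mathbf W\in\mathcal N}\max\big\{\big|\|\mathbf z_{\mathbf W}\|-a_{\mathbf W}\big|,\ \big|\psi_t(\mathbf z_{\mathbf W})-b_{\mathbf W}\big|\big\}.$$
By (7),
$$\mathbb E\,\Xi^2\le C_0\lambda\log(4|\mathcal N|)\le30C_0A\zeta^{-2}\rho\log(9/r)\,M^2.$$
Since $\rho\log(9/r)\to0$ as $\rho\to0$, we can choose $\rho_0$ so that $\mathbb E\,\Xi^2\le\zeta^2M^2$.

**Step 4: the large eigenvalues.** An adapted dictionary might align $\mathbf g$ with the eigenspaces removed in Step 2. Conservation of energy rules this out. For every realization and every $\mathbf U$, equations (14) and (16) give
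$$\mathbb E_I\|\mathbf W^T\mathbf g\|^2\le(1+\zeta)^2\rho^4\|\mathbf g\|^2,$$
$$\mathbb E_I\|\mathbf z_{\mathbf W}\|^2\ge(M-2\zeta M-\Xi)_+^2\ge M^2-4\zeta M^2-2M\Xi.$$
By Pythagoras,
$$\mathbb E_I\|\mathbf h_{\mathbf W}\|^2\le Z:=(1+\zeta)^2\rho^4\|\mathbf g\|^2-M^2+4\zeta M^2+2M\Xi.$$
The variable $Z$ is nonnegative and does not depend on $\mathbf U$. Its expectation is at most $9\zeta M^2$.

Finally, (14), (16) and the Lipschitz property give, simultaneously for all $\mathbf U$,
$$\rho^2\psi_t(\mathbf U^T\mathbf g)\le r\|\mathbf g\|+\sqrt Z+(\beta+2\zeta)M+\Xi.$$
Take the supremum over $\mathbf U$, then the root mean square, and divide by $M=\rho^2\sqrt m$. The result is at most $\beta+4\zeta+3\sqrt\zeta\le\beta+\delta$. ∎

### A.5 Proofs of Theorems 1(a) and 3

Put $\delta=\sqrt\epsilon/4$, and take $\mathbf g$ from Lemma 2. Let $\mathbf U$ be any fixed basis allowed in Theorem 3(a). This includes every separable dictionary. The entries of $\mathbf U^T\mathbf g$ are Gaussian, with variances $\sigma_i^2\le C/s$ that sum to at most $m$. Since $(|a|-t)_+^2\le a^4/t^2$,
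$$\mathbb E\psi_t(\mathbf U^T\mathbf g)^2\le\frac3{t^2}\sum_i\sigma_i^4\le\frac{3Cm}{st^2}.$$
Choose $t^2=3C/(s\delta^2)$. Then
$$[\![\psi_t(\mathbf U^T\mathbf l)]\!]\le2\delta. \tag{17}$$
Choose $c$ so that $\tau\le csm$ implies $t\sqrt\tau\le\delta\sqrt m$.

For Theorem 1(a), Lemma 1 verifies (5) once $sq^2$ is large enough. Theorem 2 and (17) then give $[\![\sup_{\mathbf U}\psi_t(\mathbf U^T\mathbf l)]\!]\le3\delta$. By (4), $\mathbb E\sup_{\mathbf U}Q_\tau(\mathbf U)\le16\delta^2m=\epsilon m$.

For Theorem 3(a), combine (7), (17) and $\|\boldsymbol\Sigma\|\le Cq^2$ to get
$$[\![\max_k\psi_t(\mathbf U_k^T\mathbf l)]\!]\le2\delta+C\sqrt{\log(2K)}/q.$$
This is at most $3\delta$ for small $c$ and large $q$. Again (4) applies.

For Theorem 3(b), the span lies in $\mathcal W\otimes\mathbb R^q$ for a space $\mathcal W$ of dimension at most $\tau$. Summing (10) over an orthonormal basis of $\mathcal W$ shows that the projection of $\mathbf g$ has expected energy at most $C\tau/s\le Ccm$. The projection of $\mathbf l$ therefore has expected energy at most $(\delta+\sqrt{Cc})^2m$. This is at most $\epsilon m$ for small $c$. ∎

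### A.6 Proofs of Theorems 1(b) and 1(c)

**Part (b).** Fix a small $\delta>0$. Choose $R_1$ so that $S$ has mass at most $\delta^2$ outside $|\xi|\le R_1$. By (6), it suffices to approximate each $\mathbf e_\xi$ with $|\xi|\le R_1$ to within $4\delta\sqrt m$, using one common set of $O(sm)$ DCT vectors.

For large $q$, choose a smooth cutoff $0\le\chi\le1$ supported in $(0,q-\frac12)^4$, with first derivatives $O(1/q)$ and second derivatives $O(1/q^2)$. We can arrange that $\chi=1$ on the unit cubes centered at all but $\delta^2m$ samples.

Let $E=e^{i\xi\cdot P}$, $F=\chi E$ and $d_0=d(0,0)$. By (8), $E_u=DE_x$ and $E_v=DE_y$. Therefore
$$E_{uy}-E_{vx}=D_yE_x-D_xE_y=O(s).$$
Using $|D-d_0|\le Csq$ and $q^{-2}\le s\le q^{-1}$, we obtain
$$|\nabla F|\le C,\qquad|F_{uy}-F_{vx}|\le C/q,\qquad|F_u-d_0F_x|+|F_v-d_0F_y|\le Csq. \tag{18}$$

For a large constant $N$, let $\Gamma$ be the set of $n\in\mathbb Z^4$ with
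$$|n_x|,|n_y|\le Nq,\qquad|n_un_y-n_vn_x|\le Nq,\qquad|n_u-d_0n_x|,|n_v-d_0n_y|\le Nsq^2.$$
Parseval's identity with period $2q$, applied to each expression in (18), yields
$$\sum_{n\notin\Gamma}|\widehat F(\pi n/q)|^2\le Cm^2/N^2, \tag{19}$$
where $C$ does not depend on $N$.

To count $\Gamma$, put $r=\max(|n_x|,|n_y|)$. For $1\le r\le Nq$ there are $8r$ pairs $(n_x,n_y)$. If $|n_x|=r$, there are $O(Nsq^2)$ choices of $n_u$, and then $O(Nq/r)$ choices of $n_v$. The case $|n_y|=r$ is symmetric. The case $r=0$ contributes $O(N^2s^2q^4)$. Thus $|\Gamma|=O(N^3sm)$.

On $[-\frac12,q-\frac12]^4$, expand $F$ in the orthogonal functions $\prod_j\cos(\pi n_j(z_j+\frac12)/q)$ with $n_j\ge0$. Keep $n$ if some choice of signs $(\pm n_1,\dots,\pm n_4)$ lies in $\Gamma$. Each normalized coefficient has magnitude at most $Cm^{-1/2}$ times the sum of $|\widehat F|$ over the corresponding signed frequencies. By (19), the discarded part has squared $L^2$ norm at most $Cm/N^2$.

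Now average over the cube of side $h\le1$ centered at each sample.

- Each kept cosine product becomes a multiple of its sampled version. By aliasing, that is a multiple of a single 4D DCT-II vector.
- The discarded part becomes a vector of norm at most $Ch^{-2}\sqrt m/N$.
- The averages of $F$ differ from $\mathbf e_\xi$ by at most $(2\delta+Ch)\sqrt m$.

Choosing $h$ small and then $N$ large proves the claim.

**Part (c).** Divide $\Omega$ into $O(q^2/h^2)$ squares of side at most $h$. Group the samples by the square that contains $P(z)$. The normalized indicators of the nonempty groups are orthonormal. Their span contains the vector obtained by replacing each $f(P(z))$ with the value of $f$ at the center of its square. The expected error is at most $2m\sup_{|p|\le h}(1-k(p))$, which is at most $\epsilon m$ for a small constant $h$. ∎

### A.7 Proof of Theorem 4

Here constants may also depend on $c_0$ and $\omega'$. Use (13) and the rotated coordinates of Section A.3. Up to a constant factor of modulus one, the entries of $\mathbf e_\xi$ are
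$$\exp\Big(i\Big[\frac{\theta\,d(p)}{\sigma J}+\eta p_2+\eta\,d(p)\,b_2\Big]\Big). \tag{20}$$
We have $1/\sigma,|p_2|,|b_2|\le Cq$. Both $d(p)$ and $1/J$ lie between positive constants.

Choose $R_1$ so that $S$ has mass at most $\epsilon/2$ outside the region $|\theta|\le R_1$, $1/R_1\le|\eta|\le R_1$. Consider first a frequency in this region with $\eta>0$.

Put $g=e^{h/q}$ with $0<h\le1$. Round $d(p)$, $1/J$ and $\eta$ down to integer powers $g^{\alpha(x,y)}$, $g^{\beta(u,v)}$ and $g^n$. This changes the phase in (20) by at most $Ch$. Fix $h$ so that $(Ch)^2\le\epsilon/2$.

The integers $n$, $n+\alpha$ and $n+\alpha+\beta$ all lie in one fixed set of $N=O(q)$ consecutive integers. Define $N\times N$ matrices indexed by this set:
$$\mathbf A_{n,l}(x,y)=\mathbb 1[\alpha(x,y)=l-n]\,e^{ig^np_2},\qquad\mathbf B_{l,j}(u,v)=\mathbb 1[\beta(u,v)=j-l]\,e^{ig^lb_2}.$$
Neither matrix depends on $\xi$. The rounded wave is exactly
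$$\sum_je^{i\theta g^{j-n}/\sigma}\,\big(\mathbf A(x,y)\,\mathbf B(u,v)\big)_{n,j}, \tag{21}$$
because only $l=n+\alpha$ and $j=n+\alpha+\beta$ contribute.

Since $\omega'>\omega$, multiplication of $N\times N$ matrices has bilinear rank $T\le CN^{\omega'}$. That is, there are linear forms $\phi_r,\phi'_r$, for $r\le T$, such that every entry of $\mathbf A\mathbf B$ is a fixed linear combination of the products $\phi_r(\mathbf A)\phi'_r(\mathbf B)$. Every wave (21) therefore lies in the complex span of the $T$ functions
$$\phi_r(\mathbf A(x,y))\;\phi'_r(\mathbf B(u,v)).$$

Split each factor into its real and imaginary parts, and normalize the nonzero products. This gives at most $4T$ real atoms of type II. Their complex span is closed under conjugation, so it also handles $\eta<0$. Every $\mathbf e_\xi$ in the chosen region has squared distance at most $\epsilon m/2$ from this span. By (6), the expected error is at most $\epsilon m$. ∎
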